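# Random Classification Noise Defeats Every Convex Program of Polynomial Dimension and Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract** Without noise, a halfspace over $\{-1,1\}^d$ can be learned under any distribution by approximately minimizing one convex function of $d+1$ variables. We show that under random classification noise no choice of convex loss restores this guarantee. Let $k=cd^{1/4}$ for a small constant $c$. Consider any learner that minimizes the expectation of a nonnegative convex loss in at most $2^k$ variables, to relative accuracy $2^{-k}$, and turns the solution into a classifier by an arbitrary rule. The loss may depend on the noise rate, and it need not be bounded, Lipschitz, finite or a function of a margin. For every noise rate $2^{-k}\le\eta<1/2$ there is a linearly separable distribution, depending on the learner, on which some solution of that accuracy yields error at least $1/2-2^{-k}$. With $k=cd^{1/11}$ the same holds for deterministic learners that solve $k$ such programs in sequence. The hard distributions may have exponentially small margin. The result fails if one drops the noise, the convexity, the limit on dimension or accuracy, or the dependence of the data on the learner.

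**Keywords** learning theory · noise-tolerant learning · convex loss · halfspaces · potential boosting

## 1 Introduction

### 1.1 Background

Long and Servedio [13] proved that boosters which minimize a convex potential of the margins cannot tolerate random classification noise (RCN). For each such potential and each positive noise rate, they found a separable data set on which the minimizer of the noisy potential misclassifies half of the examples.

Their theorem assumes more than convexity. The potential decreases to zero, it is applied to the margin of a vote over given base classifiers, and the prediction is the sign of that vote. Later work has relaxed these assumptions. Natarajan et al. [18] correct the loss using the noise rate. Van Rooyen, Menon and Williamson [19] use a linear loss, whose minimizer is unaffected by noise but can be inaccurate [14]. Convex losses tuned to the noise rate do learn halfspaces that have a large margin [8, 16]. Mansour, Nock and Williamson [15] show that on the data of [13] the failure disappears when the linear model is replaced by a richer one.

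### 1.2 Motivation: is convexity itself to blame?

On clean separable data, minimizing the unregularized hinge loss succeeds however small the margin is. Under RCN, halfspaces remain learnable in polynomial time with no margin assumption [5], but by a much more involved iterative method. Could a better convex program, with other variables and another way of reading off the classifier, do under noise what the hinge loss does without it?

The closest earlier lower bounds leave this open.

- Daniely, Linial and Shalev-Shwartz [7] allow arbitrary feature maps. They treat adversarial noise, margin losses and prediction by thresholding.
- Diakonikolas, Gouleakis and Tzamos [8] rule out convex margin losses of a linear function under Massart noise.
- Chornomaz, Moran and Waknine [6] allow arbitrary convex losses and decoding rules, and we adapt their notion of reduction. They bound the dimension needed without noise, where $d+1$ variables suffice for halfspaces.
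- Feldman, Perkins and Vempala [10] and Feldman, Guzmán and Vempala [9] derive lower bounds for bounded or Lipschitz convex programs from statistical query lower bounds. Halfspaces, however, are easy for statistical queries [5].

A bound on the range of the loss would also exclude the unregularized hinge loss. To isolate the effect of noise we must allow unbounded losses.

### 1.3 Our results: small convex programs cannot withstand random classification noise

We show that the answer is no, unless the program has exponentially many variables or is solved to exponential accuracy. Here "exponential" means $2^{d^{\Omega(1)}}$. For every other program with a nonnegative convex loss, and every noise rate that is not exponentially small, there is a separable distribution on which some approximate minimizer decodes to a classifier with error nearly $1/2$.

The same is true of any deterministic learner that solves up to $cd^{1/11}$ programs, each designed after seeing the earlier solutions. So a few rounds of reweighting, trimming or relabeling do not help.

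As in [13], the data depend on the learner. Unlike [13], our statement concerns approximate minimizers. Section 8 shows that both features are unavoidable at this level of generality. In particular, for any prior over separable distributions, some convex program of polynomial dimension and accuracy succeeds on most of them. The theorem therefore cannot be proved by exhibiting one hard prior, which is how statistical query lower bounds usually work.

The proof uses several known ideas. Noisy examples far from the boundary restrain the solution, as in [13]. We choose them using John's theorem, as in [7] and in work on quantitative Helly theorems [4, 17]. Lemma 1 is a version of the classical fact that averaging along lines is smoothing [11].

## 2 Background and Notation

The instance space $X$ is a finite subset of $[-1,1]^n$, and $Z=X\times\{-1,1\}$ is the set of examples. We write $X_{n,b}$ for the set of points of $[-1,1]^n$ whose coordinates are odd multiples of $2^{-b}$.

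For a measure $\mu$ on $Z$, $|\mu|$ is its total mass and $\mu(f)=\sum_z\mu(z)f(z)$, with $0\cdot\infty=0$. For vectors, $|\cdot|$ is the Euclidean norm. We write $Q=[-1,1]$. Expectations over $Q^m$ are uniform.

### 2.1 Distributions with noise

A distribution $\mathcal D$ on $Z$ is *separable with margin* $\gamma>0$ if some affine function $f$, whose coefficients have absolute sum at most 1, satisfies $yf(x)\ge\gamma$ on its support. This is boostability in the sense of [13], with the coordinates and the constant 1 as base classifiers.

The distribution $\mathcal D_\eta$ is obtained by flipping each label with probability $\eta$. The *error* of a classifier is always measured on the clean distribution $\mathcal D$.

### 2.2 Convex programs

**Definition 1** A *convex program of dimension $N$* consists of a nonempty convex set $W\subseteq\mathbf R^N$, a convex function $\ell(\cdot,z):W\to[0,\infty]$ for each $z\in Z$, and a number $\beta>0$. Its *potential* is $P(w)=\mathbf E_{z\sim\mathcal D_\eta}\,\ell(w,z)$. An *$\alpha$-solution* is a point $w\in W$ with
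$$P(w)\le(1+\alpha)\inf_W P+\beta .$$

The learner may take $\beta$ as small as it likes. Its only role is to ensure that solutions exist when the infimum is 0 and is not attained. A nonnegative convex regularizer can be included in $\ell$, and infinite values express hard constraints.

### 2.3 Convex learners

A *$T$-round convex learner* is a deterministic rule of the following kind. In round $j$ it chooses a convex program as a function of $w_1,\dots,w_{j-1}$, and it receives a point $w_j$ of that program's domain. After $T$ rounds it outputs a classifier $X\to\{-1,1\}$ as a function of $w_1,\dots,w_T$. The learner may depend on $\eta$, and its computation is unrestricted.

A run is *$\alpha$-accurate on $\mathcal D_\eta$* if each $w_j$ is an $\alpha$-solution of the $j$th program.

## 3 Main Result

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $k,T\ge1$ be integers, let $n=64kT^2+1$ and $b\ge Ck^3T^5$, and let $2^{-k}\le\eta<1/2$. Fix a $T$-round convex learner over $X_{n,b}$ whose programs have dimension at most $2^k$. Then there is a distribution $\mathcal D$ such that*

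*(a) $\mathcal D$ is separable with margin $2^{-b}$, but*

*(b) some $2^{-k}$-accurate run on $\mathcal D_\eta$ outputs a classifier with error at least $1/2-2^{-k}$.*

The map $(x_1,\dots,x_b)\mapsto\sum_i2^{-i}x_i$ is a linear bijection from $\{-1,1\}^b$ to $X_{1,b}$. Applying it to each coordinate, and fixing any unused bits, gives the result for binary features.

**Corollary 1** *There is a constant $c>0$ such that the following holds for all large $d$. Let $T=1$ and $k=\lfloor cd^{1/4}\rfloor$, or let $T=k=\lfloor cd^{1/11}\rfloor$. Let $2^{-k}\le\eta<1/2$. For every $T$-round convex learner over $\{-1,1\}^d$ with programs of dimension at most $2^k$, there is a separable $\mathcal D$ for which (b) holds.*

Section 4 analyzes programs that are well behaved near a central point. Section 5 finds a few examples that, once noisy, make any program well behaved in this sense. Section 6 combines the two to prove Theorem 1.

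These sections use the following parameters:
$$K=2^k,\quad p=64kT,\quad \theta=2^{-p}=K^{-64T},\quad M=\theta^{-8n},\quad \tau=\theta^2/M,\quad \sigma=\tau^5 .$$
Note that $n=Tp+1\le1/\theta$, and hence
$$n\tau M\le\theta,\qquad \sqrt{n\sigma/\tau}\le\theta^3/M. \tag{1}$$

## 4 Analysis of tame programs

### 4.1 The basic idea

Consider data sets $\mu_u$ indexed by the points $u$ of a cube. Later, predicting the labels will require very precise knowledge of $u$. We want one solution $w$ that is nearly optimal for most $u$. Call its average suboptimality the *gap*.

There are two ways to form a new family of data sets. We can *project*, merging the data sets along parallel lines. Or we can *zoom* into a tiny subcube. Let $V$ be the average optimal value of a data set merged along a line.

If $V$ is large, then $w$ has a small gap after projecting. If $V$ is small, we average the solutions of all the lines through a point. By convexity the average does well at that point. It also varies slowly with the point, so it does well on a whole tiny subcube, and it has a small gap after zooming.

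The two new gaps turn out to sum to at most the old one, up to a small error. Repeating the step makes the gap exponentially small.

Unbounded losses interfere with the averaging, since one line's solution may have enormous loss on a rare example. We delete such examples from the data. To ensure that deletion does not lower the optimum, we certify the optimum with a clipped loss, and we raise the clipping level at each projection.

### 4.2 Families and states

A *tame system* consists of a convex set $W$ in a Euclidean space and convex functions $r,g_z:W\to[0,\infty]$, with $z$ ranging over a finite set, such that:

1. $W$ contains the open unit ball, and on that ball $r\le1$ and every $g_z\le1$;
2. $r(w)\le3$ implies $|w|\le1/\theta$.

Fix a tame system. For a measure $\mu$ with $|\mu|\le1$ and for $\Lambda\ge1$, put
$$P_\mu(w)=r(w)+\sum_z\mu(z)g_z(w),\qquad 
\mathrm{val}_\Lambda(\mu)=\inf_{v\in W}\Big[r(v)+\sum_z\mu(z)\min(g_z(v),\Lambda)\Big].$$
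The function $\mathrm{val}_\Lambda$ is concave, takes values in $[0,2]$, is nondecreasing in $\Lambda$, and is at most $\inf P_\mu$. Moreover,
$$\mathrm{val}_\Lambda(\mu')\ge \mathrm{val}_\Lambda(\mu)-\Lambda|\mu-\mu'|\qquad\text{whenever }\mu'\le\mu. \tag{2}$$

To record what must be preserved from earlier rounds, fix also:

- a convex set $\mathcal M$ of measures of mass at most 1, closed under passing to smaller measures;
- a number $\Lambda_0\ge1$;
- a convex function $\psi:\mathcal M\to[0,1]$ satisfying
$$\psi(\mu')\le\psi(\mu)+\Lambda_0|\mu-\mu'|\qquad\text{whenever }\mu'\le\mu. \tag{3}$$

A *family of dimension $m\le n$* is a measurable map $u\mapsto\mu_u$ from $Q^m$ to $\mathcal M$. We set $\mu_u=0$ for $u\notin Q^m$. There are two operations on families.

- For $m\ge2$, the *projection* with slope $t\in Q^{m-1}$ is the family $\nu_{t,c}=\mathbf E_{s\in Q}\,\mu_{(s,\,c+\tau st)}$, indexed by $c\in Q^{m-1}$.
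- A *zoom* at $a\in Q^m$ is any family with $\mu'_u\le\mu_{a+\sigma u}$ for all $u\in Q^m$.

A *state* consists of a family, a level $\Lambda\ge\Lambda_0$, and a point $w$ such that $r(w)\le3$ and $g_z(w)\le M$ for every $z$ charged by the family. Its *gap* and *defect* are
$$\mathrm{gap}=\mathbf E_u\big[P_{\mu_u}(w)-\mathrm{val}_\Lambda(\mu_u)\big],\qquad \mathrm{def}=\mathbf E_u\,\psi(\mu_u).$$

Write $q\in\mathbf R^m$ as $(q_1,q')$. Translating the uniform distribution on $Q^m$ by a vector $h$ changes it by at most $m\|h\|_\infty/2$ in total variation. This gives the following.

**Observation 1** *Fix $t\in Q^{m-1}$ and $u\in Q^m$. Let $a$ be uniform on $Q^m$ and let $q=a+\sigma u$. Then $q$ is within $m\sigma/2$ of uniform on $Q^m$, and each of $(q_1,q'\pm\tau q_1t)$ is within $m\tau$ of uniform.*

### 4.3 Averaging over lines

**Lemma 1** *Let $m\ge2$. Let $F(t,c)$ be a measurable vector-valued function on $Q^{m-1}\times\mathbf R^{m-1}$ that satisfies $|F|\le1/\theta$ and vanishes for $c\notin Q^{m-1}$. Put $\bar F(q)=\mathbf E_tF(t,q'-\tau q_1t)$. Then for every $u\in Q^m$,*
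$$\mathbf E_a|\bar F(a+\sigma u)-\bar F(a)|\le\frac3\theta\sqrt{m\sigma/\tau}.$$

*Proof* We first show that for square-integrable $J$ and $\xi\ne0$,
$$\mathbf E_{s\in Q}\big|\mathbf E_t\,J(t)e^{-i\tau s\langle t,\xi\rangle}\big|^2\le\frac{\pi}{2\tau\|\xi\|_\infty}\,\mathbf E_t|J(t)|^2. \tag{4}$$
Choose $j$ with $|\xi_j|=\|\xi\|_\infty$. By Jensen's inequality we may fix all coordinates of $t$ other than $t_j$. Extend the integral over $s$ to $\mathbf R$. Plancherel's theorem then bounds the left side by $\frac18\cdot\frac{2\pi}{\tau|\xi_j|}\int_{-1}^1|J|^2\,dt_j$, which gives (4).

Let $G(s,v)=\bar F((s,v)+\sigma u)-\bar F(s,v)$. Its Fourier transform in $v$ is
$$\hat G(s,\xi)=\mathbf E_t\Big[\hat F(t,\xi)\big(e^{i\sigma\langle u'-\tau u_1t,\,\xi\rangle}-1\big)e^{-i\tau s\langle t,\xi\rangle}\Big].$$
Since $|e^{ix}-1|^2\le2|x|$, the middle factor has squared modulus at most $4m\sigma\|\xi\|_\infty$. By (4),
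$$\mathbf E_s|\hat G(s,\xi)|^2\le\frac{2\pi m\sigma}{\tau}\,\mathbf E_t|\hat F(t,\xi)|^2 .$$
Integrate over $\xi$, apply Plancherel's theorem on both sides, and divide by $2^{m-1}$. This gives $\mathbf E_a|G(a)|^2\le2\pi m\sigma/(\tau\theta^2)$, and the lemma follows. □

### 4.4 Splitting the gap

**Lemma 2** *Let $\Sigma$ be a state of dimension $m\ge2$ and level $\Lambda$. Suppose that $\Lambda'=\Lambda/\theta^3$ satisfies $\Lambda'+3\le M$. Then there are states $\Sigma^t$ of level $\Lambda'$, whose families are the projections with slope $t$, and states $\Sigma_a$ of level $\Lambda$, whose families are zooms at $a$, such that*
$$\mathbf E_t\,\mathrm{gap}(\Sigma^t)+\mathbf E_a\,\mathrm{gap}(\Sigma_a)\le\mathrm{gap}(\Sigma)+24\theta .$$
*Both $\mathbf E_t\,\mathrm{def}(\Sigma^t)$ and $\mathbf E_a\,\mathrm{def}(\Sigma_a)$ are at most $\mathrm{def}(\Sigma)+19\theta$.*

*Proof* Let $V=\mathbf E_{t,c}\,\mathrm{val}_{\Lambda'}(\nu_{t,c})$, so $V\le2$.

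**Projections.** The state $\Sigma^t$ keeps the point $w$ of $\Sigma$. Since $P_\mu(w)$ is affine in $\mu$, Observation 1 and (1) give
$$\mathbf E_t\,\mathrm{gap}(\Sigma^t)\le\mathbf E_uP_{\mu_u}(w)+\theta-V. \tag{5}$$
In the same way, convexity of $\psi$ gives $\mathbf E_t\,\mathrm{def}(\Sigma^t)\le\mathrm{def}(\Sigma)+\theta$.

**The points for the zooms.** For $c\in Q^{m-1}$, let $F(t,c)$ come within $\theta$ of the infimum that defines $\mathrm{val}_{\Lambda'}(\nu_{t,c})$. For other $c$, let $F(t,c)=0$. Then $r(F)\le3$, so $|F|\le1/\theta$. The vectors $(r(v),(\min(g_z(v),\Lambda'))_z)$ with $r(v)\le3$ form a bounded set. By choosing from a finite net, we may therefore take $F$ measurable with finite range.

Write $F_t(q)=F(t,q'-\tau q_1t)$, so that $\bar F(q)=\mathbf E_tF_t(q)$. The point of $\Sigma_a$ is
$$w_a=(1-\theta)\bar F(a).$$
By convexity, $r(w_a)\le(1-\theta)\,\mathbf E_t\,r(F_t(a))+\theta\le3$. Define
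$$A(q,z)=\mathbf E_t\min\big(g_z(F_t(q)),\Lambda'\big),\qquad \chi(q,z)=\Pr_t\big[g_z(F_t(q))>\Lambda'\big]\le \frac{A(q,z)}{\Lambda'}.$$
From now on $q=a+\sigma u$, with $a$ and $u$ uniform. Applying Observation 1 for each fixed $t$ and $u$, we get
$$\mathbf E_{a,t}\,r(F_t(a))+\mathbf E_{a,u}\sum_z\mu_q(z)A(q,z)\le V+\theta+m\tau(3+\Lambda')\le V+2\theta\le3. \tag{6}$$

**The families for the zooms.** Obtain $\mu'_{a,u}$ from $\mu_q$ by keeping $z$ exactly when
$$|\bar F(q)-\bar F(a)|\le\theta/2\qquad\text{and}\qquad\chi(q,z)\le\theta^2/4 .$$
Suppose $z$ is kept. Let $v$ be the mean of $F_t(q)$ conditioned on $g_z(F_t(q))\le\Lambda'$. Convexity gives $g_z(v)\le A(q,z)$. Also $|v-\bar F(q)|\le2\chi(q,z)/\theta\le\theta/2$, and so $|v-\bar F(a)|\le\theta$.

It follows that $w_a=(1-\theta)v+\theta e$ for some $e$ with $|e|<1$. Hence
$$g_z(w_a)\le A(q,z)+\theta\le M.$$
So $\Sigma_a$ is a state, and (6) gives
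$$\mathbf E_{a,u}P_{\mu'_{a,u}}(w_a)\le V+4\theta. \tag{7}$$

By Markov's inequality, Lemma 1, (6) and (1), the expected deleted mass is at most
$$\frac2\theta\cdot\frac3\theta\sqrt{m\sigma/\tau}+\frac4{\theta^2}\cdot\frac3{\Lambda'}\le\frac{18\theta}{\Lambda}.$$
By (2) and Observation 1, $\mathbf E_{a,u}\mathrm{val}_\Lambda(\mu'_{a,u})\ge\mathbf E_u\mathrm{val}_\Lambda(\mu_u)-19\theta$. Together with (7), this gives
$$\mathbf E_a\,\mathrm{gap}(\Sigma_a)\le V-\mathbf E_u\mathrm{val}_\Lambda(\mu_u)+23\theta .$$
Adding (5) cancels $V$ and proves the bound on the gaps. The bound on $\mathbf E_a\,\mathrm{def}(\Sigma_a)$ follows from (3), Observation 1 and the bound on the deleted mass, since $\Lambda\ge\Lambda_0$. □

**Proposition 1** *Suppose that $\bar\Lambda=\theta^{-3p}\Lambda_0$ satisfies $\bar\Lambda+3\le M$. Let $(\mu_u)$ be a family of dimension at least $p+1$. Then at most $p$ projections and at most $p$ zooms lead to a family $(\mu'_u)$ for which some $w$ with $r(w)\le3$ satisfies*
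$$\mathbf E_u\big[P_{\mu'_u}(w)-\mathrm{val}_{\bar\Lambda}(\mu'_u)+\psi(\mu'_u)\big]\le\mathbf E_u\psi(\mu_u)+102p\theta .$$

*Proof* Let $\Sigma$ be a state of dimension greater than $i$ whose level satisfies $\theta^{-3i}\Lambda\le\bar\Lambda$. We claim that at most $i$ projections and $j$ zooms lead to a state, of level at most $\bar\Lambda$, whose gap plus defect is at most
$$\binom{i+j}{i}^{-1}\mathrm{gap}(\Sigma)+\mathrm{def}(\Sigma)+43(i+j)\theta. \tag{8}$$
If $i=0$ or $j=0$, take $\Sigma$ itself. Otherwise, move to a random $\Sigma^t$ with probability $i/(i+j)$, and to a random $\Sigma_a$ with probability $j/(i+j)$. Then apply the claim inductively, with $(i-1,j)$ or $(i,j-1)$ respectively. We have
$$\frac{i}{i+j}\binom{i+j-1}{i-1}^{-1}=\frac{j}{i+j}\binom{i+j-1}{i}^{-1}=\binom{i+j}{i}^{-1}.$$
By Lemma 2, the expectation of the inductive bound is therefore at most (8). So some move achieves (8).

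Now start from $w=0$ at level $\Lambda_0$, where the gap is at most 2. Take $i=j=p$ and use $\binom{2p}{p}\ge2^p=1/\theta$. □

## 5 A few examples tame any program

We use two classical results.

*Helly's theorem.* If finitely many convex sets in $\mathbf R^N$ have empty intersection, then so do some $N+1$ or fewer of them.

*John's theorem* [12, 3]. Suppose the unit ball is the ellipsoid of largest volume in a convex body in $\mathbf R^N$. Then there are at most $N(N+3)/2$ unit vectors $u_i$ on the boundary of the body, and weights $c_i>0$, with $\sum c_iu_i=0$ and $\sum c_iu_iu_i^\top=I$.

**Lemma 3** *Let $W\subseteq\mathbf R^N$ be convex. Let $f_z:W\to[0,\infty]$ be finitely many convex functions with $\inf_w\max_zf_z(w)=1/4$. Then there are a set $R$ of at most $6N^2$ indices, a convex set $W^\circ\subseteq W$, and Euclidean coordinates on the affine hull of $W^\circ$ with the following properties, where $f_R=\max_{z\in R}f_z$.*

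*(a) $f_R\ge1/4$ on $W$.*

*(b) For each $v\in W$ with $f_R(v)<\infty$, there is a $v^\circ\in W^\circ$ with $f_z(v^\circ)\le f_z(v)+\theta$ for all $z$.*

*(c) $W^\circ$ contains the open unit ball, and on that ball every $f_z\le1$.*

*(d) $|w|\le12Nf_R(w)$ for all $w\in W^\circ$.*

*Proof* The sets $\{f_z<1/4\}$ have empty intersection. Helly's theorem gives at most $N+1$ indices that ensure (a). Put them in $R$.

By Dickson's lemma, any subset of a finite power of $\mathbf N\cup\{\infty\}$ has finitely many minimal elements, and each of its elements dominates one of them. Apply this to the vectors $(\lceil f_z(v)/\theta\rceil)_z$ for $v\in W$, and choose one $v$ for each minimal vector. Choose also a point $w_0$ with $\max_zf_z(w_0)\le1/2$. Let $W_1$ be the convex hull of all these points. Then $W_1$ is bounded, and (b) holds with $W_1$ in place of $W^\circ$.

Let $C_z=\{w\in W_1:f_z(w)\le1\}$ and $C_*=\bigcap_zC_z$. This set contains $w_0$. Let $E$ be its affine hull.

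We next add indices so that $\bigcap_{z\in R}C_z\subseteq E$. Start with $A=W_1$. While $\dim A>\dim C_*$, the interiors of the sets $A\cap C_z$, taken in the affine hull of $A$, have empty intersection. By Helly's theorem, intersecting $A$ with at most $N+1$ of the $C_z$ lowers its dimension. Repeating this adds at most $N(N+1)$ indices.

Choose coordinates on $E$ in which the unit ball is the largest ellipsoid in the closure of $C_*$. (If $E$ is a point, it is the origin and no more indices are needed.) The open unit ball lies in $C_*$. Each contact point $u_i$ fails to be interior to $C_z\cap E$ for some $z$, and we add that $z$ to $R$. A hyperplane supporting $C_z\cap E$ at $u_i$ must be tangent to the ball, so $\langle u_i,w\rangle\le1$ on $C_z\cap E$. Thus every $w\in\bigcap_{z\in R}C_z$ satisfies
$$0\le\sum_ic_i\big(1-\langle u_i,w\rangle\big)\big(|w|+\langle u_i,w\rangle\big)=(\dim E)|w|-|w|^2,$$
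and so $|w|\le N$. In total $|R|\le(N+1)^2+N(N+3)/2\le6N^2$.

Finally, let $w\in W_1$ have $h=f_R(w)<\infty$. By (a), $4h\ge1$. By convexity, $w_0+(w-w_0)/(4h)$ lies in $\bigcap_{z\in R}C_z$, as does $w_0$. Hence $w\in E$ and $|w|\le N+8Nh\le12Nh$. So $W^\circ=W_1\cap E$ satisfies (b), (c) and (d). □

The examples in $R$ need not be consistent with any halfspace. This is where noise enters. If an instance is in the data, then both of its labels contribute to the noisy potential, whichever label is correct.

## 6 Proof of Theorem 1

### 6.1 The data

Put $B=4\sigma^{-9n}$ and $\kappa=\theta/(nB)$. Since $\log(B/\kappa)=O(n^2p)=O(k^3T^5)$, we can choose $C$ so that $2^{-b}\le\kappa/B$.

A *frame of dimension $m$* is an invertible affine map $\Psi=(S,U):\mathbf R^n\to\mathbf R^{n-m}\times\mathbf R^m$. For $u\in\mathbf R^m$, define a distribution $\mu^\Psi_u$ as follows. Draw $s\in Q^{n-m}$ and $y\in\{-1,1\}$ uniformly. Round $\Psi^{-1}(s,u)+y\kappa e_n$ to the nearest point $x$ of $X_{n,b}$, and output $(x,y)$. Thus the two classes lie on two very close parallel flats.

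A family *lies under* $\Psi$ if $\mu_u\le\mu^\Psi_u$ for all $u$. We start with $m=n$, $U(x)=4x$, and $\mu_u=\mu_u^\Psi$ for $u\in Q^n$. Each operation on the family comes with a change of frame that keeps the family under the frame.

- A projection appends $U_1$ to $S$ and replaces $U$ by $(U_2,\dots,U_m)-\tau U_1t$.
- A zoom replaces $U$ by $(U-a)/\sigma$.
- A third operation, *anchoring*, has parameters $a\in Q^m$ and $\lambda\in[-\frac1{8n},\frac1{8n}]^{m-1}$. With $v=U-a$, it replaces $U$ by
$$\Big(\frac{v_1}{\sigma},\ \dots,\ \frac{v_{m-1}}{\sigma},\ \frac{v_m+\sum_{i<m}\lambda_iv_i}{\sigma^2}\Big).$$
The inverse substitution has the form $u\mapsto a+Lu$, with $\|Lu\|_\infty\le\sigma\|u\|_\infty$. The new family is $\mu_{a+Lu}$.

Call an example $(x,y)$ *anchored* if $yU_m(x)\ge\max(4,\|U(x)\|_\infty/2)$. Call it *firmly anchored* if $yU_m(x)\ge\max(8,\|U(x)\|_\infty)$. Anchoring lets us commit to the labels of a few instances before the target is chosen.

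**Lemma 4** *(a) A firmly anchored example is still anchored after at most $n$ projections and any number of zooms.*

*(b) Given at most $6K^2$ instances, some anchoring makes each of them firmly anchored with one of its two labels, makes every anchored example firmly anchored, and increases $\mathbf E_u\psi(\mu_u)$ by at most $3\theta$.*

*Proof* (a) Let $h=yU_m(x)\ge8$ at the start. Follow the vector $\sigma^jU(x)$, where $j$ is the number of zooms so far. All the zooms together change each coordinate by at most $1/(1-\sigma)\le h/7$. A projection changes each remaining coordinate by at most $\tau$ times the sup norm. So the sup norm stays below $(8h/7)(1+\tau)^n\le1.2h$. Likewise, $y$ times the last coordinate stays above $6h/7-1.2hn\tau\ge0.8h$.

(b) Let $v=U(x)-a$ and $e=\max(1,|v_1|,\dots,|v_{m-1}|)$. The example $(x,y)$ becomes firmly anchored provided that
$$y\Big(v_m+\sum_{i<m}\lambda_iv_i\Big)\ge\sigma e. \tag{9}$$
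If it was anchored, with $h=yU_m(x)$, then $yv_m\ge3h/4$ and $e\le9h/4$. The left side of (9) is then at least $3h/4-9h/32$, so (9) holds for all $a$ and $\lambda$.

Now choose $a$ and $\lambda$ uniformly, and consider one of the given instances. Condition on $a_1,\dots,a_{m-1}$. If $e=1$, the randomness of $a_m$ shows that (9) fails for both labels with probability at most $\sigma$. If $e=|v_i|$, the randomness of $\lambda_i$ gives the bound $8n\sigma$. So all the instances become firmly anchored with probability at least $1-48K^2n\sigma\ge1-\theta$.

The new average of $\psi$ has expectation at most $\mathbf E_u\psi(\mu_u)+\theta$, because $a+Lu$ is within $m\sigma/2$ of uniform. Conditioning on success adds at most $2\theta$. □

**Lemma 5** *Let $\Psi$ and $(\mu_u)$ be obtained from the initial frame and family by at most $3n$ operations.*

*(a) For each $u\in Q^m$, one affine function separates the support of $\mu_u$, together with all anchored examples, with margin $2^{-b}$.*

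*(b) Every classifier $h$ satisfies $\mathbf E_u\,\mu_u\{h(x)\ne y\}\ge\frac12-\theta-\mathbf E_u(1-|\mu_u|)$.*

*Proof* Measure an affine function by the absolute sum of its coefficients. The coordinates of $\Psi$ initially have norm 4, and each operation multiplies this bound by at most $\sigma^{-3}$. So they have norm at most $B$. Only the last coordinate of $U$ involves $x_n$, and its coefficient there is at least 4.

Next, $\Psi^{-1}(Q^n)\subseteq[-\frac12,\frac12]^n$. To see this, undo the operations one at a time. Undoing a zoom or an anchoring turns a bound $D$ on $\|u\|_\infty$ into $1+\sigma D$. Undoing a projection turns it into $\max(1,D+\tau)$. So the bound never exceeds 2. In particular, rounding moves each coordinate by at most $2^{-b}$.

(a) Let $f=U_m-u_m$, which has norm at most $B+1$. On anchored examples, $yf(x)\ge3$. On the support of $\mu_u^\Psi$, $yf(x)\ge4\kappa-B2^{-b}\ge3\kappa$. So the margin is at least $3\kappa/(B+1)\ge2^{-b}$.

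(b) Draw $u$ uniformly, and then draw an example from $\mu^\Psi_u$. Given $y$, the image under $\Psi$ of the unrounded point is uniform on a translate of $Q^n$. The translation is at most $\kappa B=\theta/n$ in each coordinate. So the two classes are within $\theta$ in total variation, and $h$ errs with probability at least $\frac12-\theta$. Passing from $\mu_u^\Psi$ to $\mu_u$ removes mass $1-|\mu_u|$. □

### 6.2 Answering the learner

At the start of round $j$ we have a frame, a family under it, a set $\mathcal M_j$ and a function $\psi_j$ as in Section 4.2. We also have a measure $\rho_{j-1}$ on anchored examples, and a weight function $H_j:X\to(0,\infty]$, regarded as a function on $Z$. The weight records how costly an instance is for the solutions already given. We maintain
$$\mu(H_j)\le1\ \text{ for all }\mu\in\mathcal M_j,\qquad\rho_{j-1}(H_j)\le\tfrac12,\qquad\mathbf E_u\psi_j(\mu_u)\le105p(j-1)\theta, \tag{10}$$
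and we will always have $H_{j+1}\ge H_j/4$.

Initially $H_1=1$, $\rho_0=0$, $\mathcal M_1=\{\mu:|\mu|\le1\}$ and $\psi_1(\mu)=1-|\mu|$. Put
$$\omega_j=K^{-16j},\qquad\Lambda_j=\theta^{-4pj},\qquad\bar\Lambda_j=\theta^{-3p}\Lambda_j .$$
Note that $\bar\Lambda_T+3\le M$.

Let $(W,\ell,\beta)$ be the program that the learner chooses in round $j$. Add $K\beta$ to $\ell$. A point whose new potential is within a factor $1+1/K$ of the infimum is a $2^{-k}$-solution of the original program. This condition is unchanged if the new loss is multiplied by a positive constant.

For $z$ with $H_j(z)<\infty$, put $f_z=\ell(\cdot,z)/H_j(z)$. By (10) there are such $z$, and our measures charge no others. The number $\inf_w\max_zf_z(w)$ is positive. Suppose first that it is finite, and scale $\ell$ so that it equals $1/4$. Denote the resulting noisy loss by
$$L_j(w,(x,y))=(1-\eta)\,\ell(w,(x,y))+\eta\,\ell(w,(x,-y)).$$

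**Step 1: tame the program.** Apply Lemma 3, and then apply Lemma 4(b) to the instances that occur in $R$. Form $\rho_j$ from $\rho_{j-1}$ by adding each of these instances $x$, with its anchored label and with mass $\omega_j/H_j(x)$. Then $\rho_j(H_j)\le\frac12+6K^2\omega_j\le1$. Put
$$r(w)=\rho_j\big(L_j(w,\cdot)\big),\qquad g_z(w)=L_j(w,z)/H_j(z).$$
Both labels of an instance have weight at least $\eta$ in $L_j$. So for all $w\in W$,
$$r(w)\ge\omega_j\,\eta\,f_R(w)\ge\frac{\omega_j}{4K}. \tag{11}$$
If $w\in W^\circ$ and $r(w)\le3$, then Lemma 3(d) gives $|w|\le36K^2/\omega_j\le1/\theta$. With Lemma 3(c), this shows that $(W^\circ,r,g)$ is a tame system.

**Step 2: choose the solution.** Apply Proposition 1 to the weighted measures $H_j\mu$, for $\mu\in\mathcal M_j$. Use $\Lambda_0=\Lambda_j$ and $\psi(H_j\mu)=\psi_j(\mu)$; we verify (3) below. The dimension is at least $n-(j-1)p\ge p+1$. Weighting commutes with projections and zooms, so we obtain a new family $(\mu_u)$ in $\mathcal M_j$ and a point $w_j$. We give $w_j$ to the learner.

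Define
$$\mathrm{reg}_j(\mu)=P_{H_j\mu}(w_j)-\mathrm{val}_{\bar\Lambda_j}(H_j\mu).$$
This function is nonnegative and convex. After Steps 1 and 2,
$$\mathbf E_u[\mathrm{reg}_j(\mu_u)+\psi_j(\mu_u)]\le105pj\theta .$$
By Lemma 4, the support of $\rho_j$ is anchored.

**Step 3: prepare the next round.** Put
$$\mathcal M_{j+1}=\{\mu\in\mathcal M_j:P_{H_j\mu}(w_j)\le3\},\qquad\psi_{j+1}=\max(\psi_j,\ \mathrm{reg}_j/3).$$
The set $\mathcal M_{j+1}$ is convex, contains 0, and is closed under passing to smaller measures. On it, $\psi_{j+1}$ is convex with values in $[0,1]$.

Replace by 0 each $\mu_u$ that is not in $\mathcal M_{j+1}$. Such a measure had $\mathrm{reg}_j>1$, so now $\mathbf E_u\psi_{j+1}(\mu_u)\le105pj\theta$. Finally, put
$$H_{j+1}(x)=\tfrac14H_j(x)+\tfrac{\eta}{12}\big(\ell(w_j,(x,1))+\ell(w_j,(x,-1))\big).$$
For every $z$ we have
$$\frac{L_j(w_j,z)}{12K}\le H_{j+1}(z)\le\frac{H_j(z)}4+\frac{L_j(w_j,z)}{12}. \tag{12}$$
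The upper bound gives $\rho_j(H_{j+1})\le\frac14+\frac3{12}=\frac12$, and the same for every $\mu\in\mathcal M_{j+1}$. So (10) is maintained.

**Verifying (3).** The function $\psi_j$ is the maximum of $1-|\mu|$ and the functions $\mathrm{reg}_i/3$ with $i<j$. Let $\mu'\le\mu$ and $\delta=(\mu-\mu')(H_j)$. We have $H_i\le4^TH_j$ for $i\le j$. So passing from $\mu$ to $\mu'$ increases $1-|\mu|$ by at most $4^T\delta$. By (2), it increases $\mathrm{reg}_i$ by at most $4^T\bar\Lambda_i\delta$. Both quantities are at most $\Lambda_j\delta$.

**The infinite case.** Suppose instead that $\inf_w\max_zf_z(w)=\infty$. By Helly's theorem, at most $K+1$ of the sets $\{f_z<\infty\}$ already have empty intersection. Anchor their instances and add them to $\rho_{j-1}$ as in Step 1. The noisy potential will then be identically infinite, so any $w_j\in W$ is a solution. Put $H_{j+1}=H_j/4$, and leave $\mathcal M_j$ and $\psi_j$ unchanged. Again (10) is maintained.

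### 6.3 The final distribution

After $T$ rounds the learner outputs a classifier $h$. We have used at most $T(2p+1)\le3n$ operations, and
$$\mathbf E_u\psi_{T+1}(\mu_u)\le105n\theta\le K^{-48T}.$$
By Markov's inequality, $\psi_{T+1}(\mu_u)\le K^{-24T}$ except with probability $K^{-24T}$. Recall that $1-|\mu|\le\psi_{T+1}(\mu)$. Lemma 5(b) therefore gives a $u$ for which $\mu=\mu_u$ satisfies
$$\psi_{T+1}(\mu)\le K^{-24T}\qquad\text{and}\qquad\mu\{h(x)\ne y\}\ge\tfrac12-3K^{-24T}.$$

Let $\mathcal D$ be $\mu+\rho_T$, normalized. By Lemma 5(a), it is separable with margin $2^{-b}$. Since
$$|\rho_T|\le\sum_j6K^2\omega_j4^{j-1}\le K^{-10},$$
the error of $h$ is at least $(\frac12-3K^{-24})/(1+K^{-10})\ge\frac12-\frac1K$.

It remains to check that the run is accurate on $\mathcal D_\eta$. Fix a round $j$ that did not fall in the infinite case. Up to normalization, its potential is
$$\Phi(v)=(\mu+\rho_T)\big(L_j(v,\cdot)\big).$$
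By (12), the examples added after round $j$ contribute to $\Phi(w_j)$ at most
$$\sum_{i>j}6K^2\omega_i\cdot12K\cdot4^{i-j-1}\le144K^3\omega_{j+1}\le\frac{\omega_j}{8K^2}.$$
The rest of $\Phi(w_j)$ equals $P_{H_j\mu}(w_j)$, which is at most $\mathrm{val}_{\bar\Lambda_j}(H_j\mu)+3K^{-24T}$.

Let $v\in W$ have $\Phi(v)<\infty$. By (11), $f_R(v)<\infty$, so Lemma 3(b) gives
$$\mathrm{val}_{\bar\Lambda_j}(H_j\mu)\le P_{H_j\mu}(v^\circ)\le\Phi(v)+2\theta .$$
Since $3K^{-24T}+2\theta\le\omega_j/(8K^2)$, we conclude that
$$\Phi(w_j)\le\inf_W\Phi+\frac{\omega_j}{4K^2}\le\Big(1+\frac1K\Big)\inf_W\Phi ,$$
where the last step uses (11). This proves Theorem 1. □

## 7 Consequences for Known Methods

Theorem 1 applies to the following methods, within its limits on dimension, accuracy, noise rate and number of rounds.

**Potential minimization over richer base classes.** We may choose any $2^k$ base classifiers in advance, such as shallow trees or products of features. We may also choose any convex potential, any convex constraint or nonnegative convex penalty, and any postprocessing of the voting weights.

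**Losses designed for noise.** On a bounded domain, the linear loss of [19], the tuned losses of [8, 16] and the corrected losses of [18], when convex, become nonnegative after a constant is added. The theorem then applies, with accuracy measured on the shifted potential.

**Fitting and refitting.** A learner may fit a model, reweight, discard or relabel examples according to the fit, and fit again. Each convex refit is one round. It may also tune its regularization by estimating errors, since estimating $\mathbf E\,q(z)$ for a bounded $q$ is the program with loss $(w-q(z))^2$.

The theorem does not say that a particular solver returns the bad solutions. It says that accuracy in the potential cannot by itself guarantee a useful classifier.

## 8 The Hypotheses Are Needed

**Theorem 2** *Let $X=\{-1,1\}^d$, $0\le\eta<1/2$ and $0<\epsilon<1$. In each of cases (i)–(iv) there is a single program, with $\beta=\alpha$, whose $\alpha$-solutions all decode to classifiers of error at most $\epsilon$ on every separable $\mathcal D$ of the stated kind.*

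*(i) No noise: $\eta=0$, $N=d+1$ and $\alpha=\epsilon$.*

*(ii) A nonconvex loss: $N=d+1$ and $\alpha=(1-2\eta)\epsilon/2$.*

*(iii) High dimension: $N=2^d$ and $\alpha=(1-2\eta)\epsilon/2$.*

*(iv) High accuracy: $N=d+1$ and $\alpha=(1-2\eta)\gamma\epsilon/4$, for $\mathcal D$ with a given margin $\gamma$.*

*(v) There is also a random convex program and decoder, with $N$ and $1/\alpha$ polynomial in $d$, $1/\epsilon$ and $1/(1-2\eta)$, that has this property with probability at least $0.99$ for each fixed separable $\mathcal D$.*

*Proof* For (i), use the hinge loss of an affine function. Its infimum is 0, and it bounds the error.

In (ii)–(iv) the infimum will be at most 1, so an $\alpha$-solution exceeds it by at most $2\alpha$. For (ii), use the zero-one loss of a halfspace. For (iii), use $1-yw_x$ on $[-1,1]^X$. In both cases the excess potential is at least $1-2\eta$ times the error.

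Part (iv) is a known kind of construction; see [8, 16]. Let $w$ range over affine functions of norm at most 1. Let $\phi(s)=s^2/(2\gamma)$ for $|s|\le\gamma$, and $\phi(s)=|s|-\gamma/2$ otherwise. Use the loss $1+(1-2\eta)\phi(w(x))-yw(x)$. With $s=yw(x)$, the potential is $1+(1-2\eta)\mathbf E_{\mathcal D}[\phi(s)-s]$. The function $\phi(s)-s$ attains its minimum $-\gamma/2$ for all $s\ge\gamma$, and it is nonnegative for $s\le0$. So the excess potential is at least $(1-2\eta)\gamma/2$ times the error.

For (v) we use the idea of precision sampling [1] to make the solution reveal random examples. Fix a small $\xi>0$ and put $D=(1+\ln(|Z|/\xi))/\xi$. Draw independent standard exponential variables $e_z$. Put $a_z=\mathcal D_\eta(z)/e_z$ and $A=\sum_za_z$.

The index $z^*$ of the largest $a_z$ has distribution $\mathcal D_\eta$, and $1/a_{z^*}$ is standard exponential. Except with probability $5\xi$, the following all hold.

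- $\xi\le1/a_{z^*}\le1/\xi$.
- $1/a_z\ge1/a_{z^*}+\xi$ for every $z\ne z^*$. This follows from memorylessness.
- $A\le D$. Indeed, all $e_z\ge\xi/|Z|$ except with probability $\xi$, and then Markov's inequality applies, since $\mathbf E[e_z^{-1};\,e_z\ge\xi/|Z|]\le\xi D$.

In that case $A\ge\xi$, and $a_{z^*}/A$ exceeds every other $a_z/A$ by at least $\Delta=\xi^3/(2D)$.

Take unit vectors $c_z$ in dimension $O(d/\Delta^2)$ whose pairwise inner products are at most $\Delta/8$ in absolute value. Use the loss $|w-c_z|^2/e_z$. With $\bar c=\sum_za_zc_z/A$, the potential is $A(|w-\bar c|^2+1-|\bar c|^2)$. If $|w-\bar c|\le\Delta/8$, then each $\langle w,c_z\rangle$ is within $\Delta/4$ of $a_z/A$. So $z^*$ is the maximizer of $\langle w,c_z\rangle$.

Now sum $m$ independent copies of this loss on disjoint variables. Take $\xi=1/(1000m)$ and $\alpha=\xi\Delta^2/(64(mD+1))$. With probability at least $0.995$, every $\alpha$-solution reveals the $m$ indices $z^*$, which are independent draws from $\mathcal D_\eta$. The decoder returns a halfspace with the fewest mistakes on them. For a polynomial $m$, this halfspace has error at most $\epsilon$ with probability at least $0.995$ [2]. □

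By averaging, part (v) gives, for any prior over separable distributions, one fixed program that succeeds with probability at least $0.99$. So the data in Theorem 1 must be adapted to the learner. In our proof, the deletions of Lemma 2 and the added examples of Lemma 3 keep an unbounded loss from singling out individual examples in this way.

## 9 Discussion

Long and Servedio asked whether AdaBoost's difficulty with noise comes from its particular potential or from the potential approach. For halfspaces without a margin assumption, we have traced the difficulty to convexity. One small convex program learns them without noise, and one small nonconvex program learns them with noise. At a constant noise rate, no fixed convex program of polynomial dimension and accuracy guarantees even weak learning on all distributions.

Several questions remain. We have not optimized the exponents $1/4$ and $1/11$, and the true number of convex programs needed is unknown to us. Our programs minimize one expectation, and the proof does not cover additional constraints on other expectations. Finally, Theorem 2(iv) shows that RCN cannot defeat all convex programs when the margin is inverse polynomial. Our argument does not determine whether Massart noise can do so when the decoder is arbitrary.
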